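\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LIRR}{\mathbf{LIRR}}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}
\title{No Computable Template: Separation by Conserved Polynomials and Polynomial Telescoping Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No Computable Template}
\institute{}
\maketitle

\begin{abstract}
Template-free synthesis looks for a polynomial of unknown degree that a loop
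conserves or decreases. We prove that two such problems are undecidable for very
simple loops, with the number of variables part of the input. First, given
invertible rational matrices $A,B$ and a vector $v$, it is undecidable whether some
polynomial with $p(Ax)=p(Bx)=p(x)$ has $p(v)\neq p(0)$. The same holds for the
invariants of a connected solvable linear group. Thus finite separating sets of
invariants, which always exist, cannot be computed. Second, given a triangular
polynomial map $f$ and a variable $u$ that $f$ leaves unchanged, it is undecidable
whether $p\circ f=p-u$ has a polynomial solution. Hence the existence of a
decreasing polynomial is undecidable modulo the decidable theory of linear
integer/real rings (LIRR). We also show that it is undecidable whether the
intersection of two finitely generated subalgebras of a polynomial ring separates
two given points and, in algebras with nilpotents, whether it is trivial.
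\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many arguments about loops rest on a polynomial $p$ that behaves well under one
iteration: it is conserved, it does not increase, or it drops by a prescribed
amount. Once the degree of $p$ is fixed, its coefficients can be found by constraint
solving. The hard question is when to stop raising the degree.

Zhu and Kincaid \cite{ZK24} answered this question for ranking functions. They work
modulo the weak theory $\LIRR$ \cite{KKZ23} and write the polynomial ranking
functions of a loop $F$ as $\textit{Bounded}(F)\cap\textit{Decreasing}(F)$. The first
set is computable. For the second they point to an obstacle, namely that
$p\mapsto p'-p$ is not a ring homomorphism. Their algorithm avoids computing it, by
using the generators of $\textit{Bounded}(F)$ as a template. Their lexicographic
analysis treats the non-increasing polynomials in the same way. This leaves open
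whether the obstacle is real. Can decreasing, non-increasing or conserved
polynomials be found when no lower bound supplies a template?

Versions of this question arise outside program analysis. The polynomials conserved
by a set of invertible matrices form the invariant ring of a linear group. That ring
need not be finitely generated \cite{Nag59}, but finitely many invariants always
suffice to separate all points that invariants can separate \cite{DK15}. Such a
\emph{separating set} is computable for reductive groups \cite{Der99,Kem03}. To our
knowledge the general case was open. Solving $p\circ f-p=g$ is the polynomial form
of the \emph{telescoping} problem of symbolic summation \cite{Karr81}. Finding the
polynomials $p(X)-q(Y)$ in an ideal is the problem of \emph{separating variables}
\cite{BKP20,BK24}, which amounts to intersecting two subalgebras.

We show that the obstacle is real. For a loop with no guard and two invertible linear
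updates,
\[
\textbf{while}\ (*)\ \{\ x:=Ax\ \textbf{ or }\ x:=Bx\ \}\ ,
\]
it is undecidable whether a conserved polynomial distinguishes a given state from the
origin (Theorem~\ref{thm:conserved}). Separating sets are not computable, even for
connected solvable groups (Corollary~\ref{cor:separating}). For a deterministic loop
\[
\textbf{while}\ (u\geq 1)\ \{\ x:=f(x)\ \}
\]
with $f$ triangular and $u$ read-only, it is undecidable whether there is a decreasing
polynomial modulo $\LIRR$ (Theorem~\ref{thm:telescoping} and
Corollary~\ref{cor:decreasing}). Theorem~\ref{thm:intersection} gives the
corresponding results for intersections of subalgebras.

The usual way to prove undecidability is to let the loop simulate a machine, and that
route is not available here. For loops of the first kind, the strongest algebraic
invariant from a given initial state is computable \cite{DJK05,HOPW23}. In our loops
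of the second kind, every variable moves along an arithmetic progression. We instead
encode a solution of a Diophantine equation in the \emph{exponents of the unknown
polynomial}. This is fairly easy for linear loops with equality guards
(Section~\ref{sec:guarded}). The main step is to remove the guards
(Section~\ref{sec:elimination}). We prove that the conserved polynomials of any
reversible guarded linear loop are exactly the restrictions, to an affine subspace, of
the conserved polynomials of an unguarded one. A single construction works for all
degrees.

\section{Background}
\label{sec:background}

\subsection*{Transition Formulas and the Theory LIRR}

All vector spaces, polynomials and algebras are over $\Q$. A \textbf{transition
formula} $F$ relates variables $X$ to primed copies $X'$, and $p'$ stands for $p(X')$.
Following \cite{ZK24}, we put
\begin{align*}
\textit{Decreasing}(F)&\defeq\{p\in\Q[X]: F\models p'\leq p-1\}\ ,\\
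\textit{Noninc}(F)&\defeq\{p\in\Q[X]: F\models p'\leq p\}\ .
\end{align*}
A \textbf{quasi-ranking function} is a $p\in\textit{Noninc}(F)$ with $F\models p\geq0$.
Entailment is either over the reals or modulo $\LIRR$, and we always say which.

A model of $\LIRR$ \cite{KKZ23} is a commutative $\Q$-algebra, partially ordered by a
convex cone that contains $1$, together with an integer predicate that obeys axioms of
linear integer arithmetic. No axiom relates the order to products. The reals are a
model. We need the consequences of just one kind of formula.

\begin{lemma}\label{lem:lirr}
Let $f$ be a polynomial map, let $u\in X$, and let $F$ be $u\geq1\land X'=f(X)$.
Modulo $\LIRR$, we have $p\in\textit{Decreasing}(F)$ iff
$p-p\circ f=1+\lambda+\mu(u-1)$ for some rationals $\lambda,\mu\geq0$.
\end{lemma}
\begin{proof}
Such an identity gives $p'\leq p-1$ by ring and linear reasoning. Conversely, order
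$\Q[X]$ by the cone $\{\lambda+\mu(u-1):\lambda,\mu\geq0\}$, which contains no line.
Interpret $X'$ as $f(X)$ and the integer predicate as $\mathbb{Z}$. This is a model of
$\LIRR$ (see \cite[Lemma~1]{KKZ23} for the order axioms), and it satisfies $F$. In this
model, $p'\leq p-1$ says that such an identity holds. \qed
\end{proof}

\subsection*{Polynomial Maps and Derivations}

A map $f$ \textbf{conserves} $p$ if $p\circ f=p$. We call $f$ \textbf{triangular} if
$f_i=x_i+h_i$ for all $i$, with $h_i\in\Q[x_1,\dots,x_{i-1}]$.

\begin{lemma}\label{lem:exp}
Let $D=\sum_i h_i\,\partial_{x_i}$ be a derivation of $\Q[X]$ with $Dh_i=0$ for all
$i$, and let $f(x)=x+h(x)$. Then $D$ and $p\mapsto p\circ f-p$ have the same image.
\end{lemma}
\begin{proof}
Since $D^2x_i=0$, every polynomial is killed by a power of $D$. Hence $\exp D$ is a
ring homomorphism. It sends $x_i$ to $x_i+h_i$, so $(\exp D)p=p\circ f$. Finally,
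$\exp D-1=DU$, where $U=1+D/2!+D^2/3!+\cdots$ is bijective because $U-1$ is locally
nilpotent. \qed
\end{proof}

\subsection*{Diophantine Equations}

It is undecidable whether a nonconstant polynomial
$H=\sum_\nu H_\nu n^\nu\in\mathbb{Z}[n_1,\dots,n_d]$ has a zero in $\N^d$
\cite{Mat93}. Let $\theta_i=x_i\partial_{x_i}$. Since $H(\theta)x^n=H(n)x^n$, we have
\begin{equation}\label{eq:euler}
\{q\in\Q[x_1,\dots,x_d]:H(\theta)q=0\}=\operatorname{span}\{x^n: n\in\N^d,\ H(n)=0\}\ .
\end{equation}
This encoding is classical \cite{DL84,AP12}.

\subsection*{Sheaves on the Plane}

Section~\ref{sec:elimination} uses the following standard facts about coherent sheaves
on the projective plane $\PP^2$ over $\Q$ \cite{Har77}. A \textbf{bundle} is a locally
free coherent sheaf.
\begin{description}
\item[(S1)] $H^1(\cO(d))=0$ for all $d$, and $H^2(\cO(d))=0$ for $d\geq0$. For a line
$\ell$ we have $H^0(\cO_\ell)=\Q$, and $H^1(\cO_\ell(d))=0$ for $d\geq0$.
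\item[(S2)] $H^i(\cF)=0$ if $i$ exceeds the dimension of the support of $\cF$. In
particular, if $\cF$ is supported on a curve and $H^1(\cF)=0$, then every quotient of
$\cF$ has $H^1=H^2=0$.
\item[(S3)] If $\cF$ has no nonzero subsheaf of finite support, then there is an exact
sequence $0\to\cF_1\to\cF_0\to\cF\to0$ with $\cF_0,\cF_1$ bundles. This follows from the
Auslander--Buchsbaum formula.
\item[(S4)] For all large $m$, the sheaf $\cF(m)$ is the cokernel of a map
$\cO(-1)^{J}\to\cO^{I}$, that is, of a matrix of linear forms
\cite[Section~1.8]{Laz04}.
\end{description}
We represent sheaves by finitely presented graded modules. Kernels, duals, the
resolution in (S3), the integer and matrix in (S4), and cohomology groups are all
computable with Gr\"obner bases \cite{Eis05}.

\section{Conserved Polynomials for Guarded Linear Loops}
\label{sec:guarded}

A \textbf{guarded loop} consists of a finite-dimensional space $V$ and finitely many
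pairs of \emph{injective} linear maps $\alpha_i,\beta_i:W_i\to V$. The $i$-th
transition takes $\alpha_i(w)$ to $\beta_i(w)$, and we write it as
$\alpha_i(w)\to\beta_i(w)$. It is a reversible linear update, guarded by the linear
equations that define $\im\alpha_i$. Define
\[
\delta:\Q[V]\to\bigoplus_i\Q[W_i]\ ,\qquad
\delta p\defeq(p\circ\alpha_i-p\circ\beta_i)_i\ .
\]
This map preserves degrees, and $\ker\delta$ is the algebra of conserved polynomials.
An element $e\in\ker\delta$ acts on $\Q[W_i]$ as multiplication by $e\circ\alpha_i$,
and $\delta$ commutes with this action.

We first rewrite \eqref{eq:euler} using only affine substitutions
(Section~\ref{sec:substitution}), and then turn the substitutions into transitions
(Section~\ref{sec:transitions}).

\subsection{Substitution Systems}
\label{sec:substitution}

A \textbf{substitution system} for a vector $\mathbf q$ of unknown polynomials is a
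finite list of identities in $\xi$ of the form
\begin{equation}\label{eq:subst}
\mathbf a\cdot\mathbf q(\sigma(\xi))-\mathbf b\cdot\mathbf q(\tau(\xi))=\rho\ .
\end{equation}
Here $\mathbf a,\mathbf b$ are nonzero rational vectors, $\rho\in\Q$, and
$\sigma,\tau$ are injective affine maps. The tuple $\xi$ depends on the identity and
may be empty.

\begin{lemma}\label{lem:subst}
From $H$ one can compute a substitution system that is solvable iff $H$ has a zero in
$\N^d$.
\end{lemma}
\begin{proof}
All unknowns are polynomials in $(x,h)=(x_1,\dots,x_d,h)$. Let $\varepsilon_i$ be the
$i$-th unit vector. For each multi-index $\nu$ with $|\nu|\leq\deg H$, take an unknown
$q_\nu$ and require
\[
q_\nu(x,2h)=q_\nu(x,h)\ .
\]
This says that $q_\nu$ does not depend on $h$. For each pair $(\nu,i)$ with
$|\nu|<\deg H$, take three fresh unknowns $l,r,\bar r$ and require
\begin{align*}
l(x,2h)&=2\,l(x,h)\ ,\\
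\bar r(x,h)&=r(x,2h)\ ,\\
q_\nu(x+h\varepsilon_i,h)&=l(x,h)+\bar r(x,h)-2\,r(x,h)\ ,\\
q_{\nu+\varepsilon_i}(x,0)&=l(x,x_i)\ .
\end{align*}
The first identity says that $l$ is homogeneous of degree one in $h$. Passing from $r$
to $\bar r-2r$ multiplies the coefficient of $h^j$ by $2^j-2$. So $\bar r-2r$ ranges
over exactly the polynomials with no term linear in $h$. The first three identities
can therefore be satisfied for every $q_\nu$, and they force
$l=h\,\partial_{x_i}q_\nu$. The fourth then says
$q_{\nu+\varepsilon_i}=\theta_iq_\nu$. Finally, require
\[
\sum_\nu H_\nu\,q_\nu(x,h)=0\qquad\text{and}\qquad q_0(1,\dots,1,0)=1\ .
\]
These two take the form \eqref{eq:subst} when each left side $S$ is written as $2S-S$.
The system is solvable iff some $q_0\in\Q[x]$ has $H(\theta)q_0=0$ and
$q_0(1,\dots,1)=1$. Now apply \eqref{eq:euler}. \qed
\end{proof}

\subsection{From Substitutions to Transitions}
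\label{sec:transitions}

The next lemma packs the unknowns into one polynomial $y\cdot\mathbf q$. Its first part
will be used for telescoping, and its second part for conserved polynomials.

\begin{lemma}\label{lem:guarded}
From $H$ one can compute each of the following.
\begin{enumerate}
\item A guarded loop, a nonzero linear form $e\in\ker\delta$, and a tuple
$\gamma=(\gamma_i)_i$ of linear forms on the $W_i$, such that $H$ has a zero in $\N^d$
iff $e^k\gamma\in\im\delta$ for some $k\geq0$.
\item A guarded loop and a nonzero state $v_0$, such that $H$ has a zero in $\N^d$ iff
some $p\in\ker\delta$ has $p(v_0)\neq p(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the system of Lemma~\ref{lem:subst}, and write $\omega$ for $(x,h)$. For an affine
map $\sigma$, let $\hat\sigma(e,\xi)$ be the linear map with
$\hat\sigma(1,\xi)=\sigma(\xi)$. For a solution $\mathbf q$ of degree at most $k$, let
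$\hat{\mathbf q}(e,\omega)=e^k\mathbf q(\omega/e)$.

We first prove 1. The states are $(e,\omega,y)$, where $y$ has one coordinate for each
unknown. Each identity \eqref{eq:subst} gives a transition with parameters
$(e,\xi,\eta)$,
\[
(e,\ \hat\sigma(e,\xi),\ \eta\mathbf a)\ \to\ (e,\ \hat\tau(e,\xi),\ \eta\mathbf b)\ ,
\]
and the linear form $\gamma_i=\rho\eta$. Both sides are injective in the parameters,
and $e$ is conserved. A solution gives $\delta(y\cdot\hat{\mathbf q})=e^k\gamma$.
Conversely, suppose $\delta p=e^k\gamma$. Setting $e=1$ and differentiating in $\eta$ at
$\eta=0$ shows that $\mathbf q(\omega)=\nabla_yp(1,\omega,0)$ is a solution.

For 2, add a coordinate $c$. Each identity \eqref{eq:subst} now gives the transition
\begin{equation}\label{eq:trans}
(e,\ \hat\sigma(e,\xi),\ \eta\mathbf a,\ c)\ \to\
(e,\ \hat\tau(e,\xi),\ \eta\mathbf b,\ c+\rho\eta)\ .
\end{equation}
Add the two transitions
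\[
(e,\omega,0,c)\to(e,2\omega,0,c)\qquad\text{and}\qquad(e,0,0,0)\to(2e,0,0,0)\ ,
\]
and put $v_0=(1,0,0,1)$. A solution gives the conserved polynomial
$p=e^kc+y\cdot\hat{\mathbf q}$, with $p(v_0)=1$ and $p(0)=0$.

Conversely, let $p$ be conserved with $p(v_0)\neq p(0)$. By the first added transition,
$p(1,\omega,0,c)$ is a polynomial $\varphi(c)$ that does not depend on $\omega$. By the
second, $\varphi(0)=p(0)$. Since $\varphi(1)=p(v_0)$, the polynomial $\varphi$ is not
constant. Choose $c_1\in\Q$ at which its derivative has a nonzero value $\mu$. Set
$e=1$ and $c=c_1$ in the conservation law for \eqref{eq:trans}, and differentiate in
$\eta$ at $0$. We get
\[
\mathbf a\cdot\nabla_yp(1,\sigma(\xi),0,c_1)
=\mathbf b\cdot\nabla_yp(1,\tau(\xi),0,c_1)+\rho\mu\ .
\]
Thus $\mathbf q(\omega)=\mu^{-1}\nabla_yp(1,\omega,0,c_1)$ is a solution. \qed
\end{proof}

\section{Eliminating Guards}
\label{sec:elimination}

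We now describe the unguarded loops that will replace guarded ones. Their states are
pairs $(s,z)$ with $s=(s_1,s_2,s_3)$ and $z=(z_1,\dots,z_I)$. A \textbf{shear system}
consists of an integer $m\geq1$ and an $I\times J$ matrix $M(s)$ of linear forms in
$s$, with columns $M_1(s),\dots,M_J(s)$. It determines the invertible linear updates
\[
A_0(s,z)=(2s,\ 2^{-m}z)\ ,\qquad A_j(s,z)=(s,\ z+M_j(s))\quad(1\leq j\leq J)\ .
\]
Let $\Inv$ be the algebra of polynomials conserved by all of them.

A polynomial $P$ is conserved by $A_0$ iff it is \textbf{balanced}, meaning that each
of its monomials has $\deg_s=m\deg_z$. For $j\geq1$, put
\[
D_j\defeq\sum_iM_{ij}(s)\,\partial_{z_i}\ .
\]
A periodic polynomial in one variable is constant, so $P$ is conserved by $A_j$ iff
$D_jP=0$. It follows that $\Inv$ is the invariant ring of the algebraic group of all
maps
\begin{equation}\label{eq:group}
(s,z)\mapsto\bigl(\lambda s,\ \lambda^{-m}(z+M(s)t)\bigr)\ ,\qquad
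\lambda\neq0,\quad t=(t_1,\dots,t_J)\ .
\end{equation}
This group is connected. It is solvable because its matrices are triangular.

\begin{theorem}[Guard elimination]\label{thm:elimination}
From a guarded loop on $V$ one can compute a shear system and an affine map $\iota$
from $V$ to its state space, with the following properties.
\begin{enumerate}
\item For every $k\geq0$, restriction $P\mapsto P\circ\iota$ maps the elements of $\Inv$
that are homogeneous of degree $k$ in $z$ onto the homogeneous elements of degree $k$
of $\ker\delta$.
\item Let $e\in\ker\delta$ be a linear form, and let $\gamma$ be a tuple of linear forms
on the $W_i$. One can compute $\tilde e\in\Inv$, homogeneous of degree one in $z$ with
$\tilde e\circ\iota=e$, and $g_1,\dots,g_J\in\Q[s]$, such that for every $k\geq0$
\[
e^k\gamma\in\im\delta\quad\iff\quad
\text{some }P\in\Q[s,z]\text{ has }D_jP=\tilde e^{\,k}g_j\text{ for all }j\ .
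\]
\end{enumerate}
\end{theorem}

\begin{example}
Take $V=\Q^2$ with the single transition $(x,0)\to(2x,0)$. Its conserved polynomials
form the algebra $\Q+y\,\Q[x,y]$, which is not finitely generated. By part 1, this
algebra is a quotient of $\Inv$, so $\Inv$ is not finitely generated either. Even this
small loop therefore produces a counterexample to Hilbert's fourteenth problem.
\end{example}

The proof has three steps. We record the loop as a sheaf on a union of lines in
$\PP^2$, with the transitions placed where lines cross (Section~\ref{sec:lines}). We
lift that sheaf to a bundle on the whole plane, without losing sections in any degree
(Section~\ref{sec:lifting}). We then read off $M(s)$ from a presentation of the bundle
(Section~\ref{sec:reading}).

\subsection{Placing Transitions on an Arrangement of Lines}
\label{sec:lines}

Choose distinct rational lines in $\PP^2$, no three of them concurrent: one line
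$\ell_0$, and two lines $\ell_i',\ell_i''$ for each transition. Let $n$ be the number of
lines, and call their intersection points \emph{nodes}. Attach a space $V_\ell$ to each
line $\ell$, namely $V$ to $\ell_0$ and $W_i$ to both $\ell_i'$ and $\ell_i''$. Attach a
subspace $R\subseteq V_\ell\times V_{\ell^*}$ to each node $\ell\cap\ell^*$, as follows:
\[
R=\begin{cases}
\{(\alpha_iw,w):w\in W_i\}&\text{at }\ell_0\cap\ell_i'\ ,\\
\{(w,w):w\in W_i\}&\text{at }\ell_i'\cap\ell_i''\ ,\\
\{(w,\beta_iw):w\in W_i\}&\text{at }\ell_i''\cap\ell_0\ ,\\
0&\text{at every other node.}
\end{cases}
\]
In every case $R$ projects injectively to both factors.

Write $\Q[V]_k$ for the forms of degree $k$ on $V$. For $k\geq1$, define $\cB_k$ by the
exact sequence
\begin{equation}\label{eq:B}
0\to\cB_k\to\bigoplus_\ell\Q[V_\ell]_k\otimes\cO_\ell\to
\bigoplus_{\text{nodes}}\Q[R]_k\to0\ .
\end{equation}
The last term is supported at the nodes. The map to it evaluates the two components at
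a node, pulls them back to $R$, and subtracts. This map is onto because $R$ embeds in
$V_\ell$. Componentwise multiplication gives maps $\cB_k\otimes\cB_{k'}\to\cB_{k+k'}$.

\begin{lemma}\label{lem:lines}
Let $k\geq1$.
\begin{enumerate}
\item We have $H^0(\cB_k)\cong(\ker\delta)_k$, by taking the component on $\ell_0$, and
$H^1(\cB_k)\cong(\coker\delta)_k$. Both isomorphisms respect multiplication by
homogeneous elements of $\ker\delta$.
\item Multiplication $\Sym^k\cB_1\to\cB_k$ is onto, and its kernel has finite support.
\item $H^1\bigl((\Sym^k\cB_1)(d)\bigr)=0$ for all $d\geq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, apply (S1) to \eqref{eq:B}. It shows that $H^0(\cB_k)$ and $H^1(\cB_k)$ are the
kernel and cokernel of the following map on forms of degree $k$:
\[
\bigl(p,(p_i',p_i'')_i\bigr)\mapsto
\bigl(p\circ\alpha_i-p_i',\ \ p_i'-p_i'',\ \ p_i''-p\circ\beta_i\bigr)_i\ .
\]
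Projection to $p$ identifies the kernel with $(\ker\delta)_k$. Adding the three entries
for each $i$ identifies the cokernel with $(\coker\delta)_k$. Both operations commute
with multiplication by a conserved form.

For 2, the map is an isomorphism away from the nodes, so it suffices to prove that it
is onto at a node $\ell\cap\ell^*$. Choose linear coordinates $(r,x)$ on $V_\ell$ and
$(r,y)$ on $V_{\ell^*}$ in which $R=\{((r,0),(r,0))\}$. Near the node, the pairs
$(r_i,r_i)$, $(x_i,0)$ and $(0,y_i)$ are sections of $\cB_1$. A local section of $\cB_k$
is a pair of forms whose coefficients are regular functions on $\ell$ and on $\ell^*$.
Every term that contains some $x_i$ or $y_i$ is a multiple of a product of the listed
sections. What remains is, for each monomial in $r$, a pair of functions on $\ell$ and
$\ell^*$ that agree at the node. Such a pair is the restriction of a single regular
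function on the plane near the node. So these terms are in the image as well.

For 3, each line contains $n-1$ nodes. The sections of the middle term of \eqref{eq:B}
that vanish at all nodes form a subsheaf of $\cB_k$, isomorphic to a direct sum of
sheaves $\cO_\ell(1-n)$. The quotient has finite support. By (S1) and (S2),
$H^1(\cB_k(d))=0$ for $d\geq n$. Part 2 and (S2) transfer this to $\Sym^k\cB_1$. \qed
\end{proof}

The bound in part 3 does not depend on $k$. This is what allows one construction to
handle every degree.

\subsection{Lifting to the Plane}
\label{sec:lifting}

\begin{lemma}\label{lem:lifting}
One can compute a bundle $\cE$ on $\PP^2$ and a surjection $\cE\to\cB_1$ such that, for
every $k\geq1$, the induced map $\Sym^k\cE\to\cB_k$ is surjective on $H^0$ and bijective
on $H^1$.
\end{lemma}
\begin{proof}
By \eqref{eq:B}, the sheaf $\cB_1$ has no nonzero subsheaf of finite support. Take a
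resolution $0\to\cF_1\to\cF_0\to\cB_1\to0$ as in (S3). Choose $N\geq n$ such that
$\cF_1^\vee(N)$ is generated by global sections. Dualizing gives a map from $\cF_1$ to a
direct sum $\cP$ of copies of $\cO(N)$ that is injective on every fibre. Define
\[
\cE\defeq(\cF_0\oplus\cP)/\cF_1\ ,
\]
where $\cF_1$ is embedded diagonally. This embedding is injective on every fibre, so
$\cE$ is a bundle. Since $\cF_1\to\cF_0$ is an injective map of sheaves, we obtain an
exact sequence
\[
0\to\cP\to\cE\to\cB_1\to0\ .
\]

Let $\cI$ be the ideal of the graded algebra $\Sym\cE$ generated by $\cP$, so that
$(\Sym\cE)/\cI=\Sym\cB_1$. In degree $k$ we have the filtration
\[
\cI_k\supseteq(\cI^2)_k\supseteq\dots\supseteq(\cI^k)_k\supseteq(\cI^{k+1})_k=0\ .
\]
The layer $(\cI^j/\cI^{j+1})_k$ is a quotient of $\Sym^j\cP\otimes\Sym^{k-j}\cB_1$. We
check that each layer has $H^1=H^2=0$.
\begin{itemize}
\item Suppose $1\leq j<k$. The tensor product is a direct sum of copies of
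$(\Sym^{k-j}\cB_1)(jN)$. It is supported on the lines, and it has $H^1=0$ by
Lemma~\ref{lem:lines}(3). Now apply (S2).
\item Suppose $j=k$. The map $\Sym^k\cP\to\Sym^k\cE$ is an isomorphism off the lines,
and its source is a bundle, so it is injective. The layer is therefore a direct sum of
copies of $\cO(kN)$, and (S1) applies.
\end{itemize}
Hence $H^1(\cI_k)=H^2(\cI_k)=0$. By the long exact sequence,
$\Sym^k\cE\to\Sym^k\cB_1$ is surjective on $H^0$ and bijective on $H^1$. The same is
true of $\Sym^k\cB_1\to\cB_k$, by Lemma~\ref{lem:lines}(2) and (S2). \qed
\end{proof}

\subsection{Reading Off the Linear Updates}
\label{sec:reading}

\begin{proof}[of Theorem~\ref{thm:elimination}]
Let $s$ be homogeneous coordinates on $\PP^2$, and let $\cE$ be the bundle of
Lemma~\ref{lem:lifting}. By (S4) we can compute $m\geq1$ and an exact sequence
\[
\cO(-1)^J\xrightarrow{\ M(s)\ }\cO^I\to\cE^\vee(m)\to0\ .
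\]
The shear system is $(m,M)$. Since the cokernel is a bundle, $M(s)$ has constant rank
on $\PP^2$. Dualizing identifies $\cE$ with the subbundle of $\cO(m)^I$ whose sections
are the linear forms in $z$ that vanish on the columns of $M(s)$.

Locally on $\PP^2$ we can choose linear coordinates for $z$ in which the column space
of $M(s)$ is a coordinate subspace. In those coordinates, a polynomial is killed by all
the $D_j$ iff it involves only the remaining coordinates. Therefore
\begin{equation}\label{eq:kernel}
\Sym^k\cE=\bigl\{P\in\Q[z]_k\otimes\cO(km):D_jP=0\text{ for all }j\bigr\}
\end{equation}
as sheaves. In particular, $H^0(\Sym^k\cE)$ is the part of $\Inv$ of degree $k$ in $z$.

We first prove 1. Let $s^0\in\Q^3$ represent a point of $\ell_0$ that is not a node. At
this point, the map $\cE\to\cB_1$ sends certain linear forms in $z$ to linear forms on
$V$. Extend it linearly to all linear forms in $z$, let $L:V\to\Q^I$ be its transpose,
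and put $\iota(x)=(s^0,Lx)$. For $k\geq1$ and $P\in H^0(\Sym^k\cE)$, the form
$P\circ\iota$ is the value at $s^0$ of the $\ell_0$-component of the image of $P$ in
$H^0(\cB_k)$. That component is constant along $\ell_0$. So the claim follows from
Lemma~\ref{lem:lines}(1) and Lemma~\ref{lem:lifting}. For $k=0$, both sides consist of
the constants.

For 2, lift $e$ to $\tilde e\in H^0(\cE)$. The same two lemmas give isomorphisms
\[
H^1(\Sym^{k+1}\cE)\cong(\coker\delta)_{k+1}\qquad(k\geq0)\ ,
\]
under which multiplication by $\tilde e$ corresponds to multiplication by $e$. Let
$\kappa\in H^1(\cE)$ correspond to the class of $\gamma$. Then $e^k\gamma\in\im\delta$
iff $\tilde e^{\,k}\kappa=0$.

Represent $\kappa$ by a \v Cech cocycle $(\kappa_{ab})$ on the cover by the three charts
$s_a\neq0$. Since $H^1(\cO(m)^I)=0$, we can write $\kappa_{ab}=\zeta_a-\zeta_b$, where
$\zeta_a$ is a section of $\cO(m)^I$ on the $a$-th chart. By \eqref{eq:kernel},
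$D_j\zeta_a=D_j\zeta_b$ on overlaps. These sections therefore glue to a form $g_j(s)$ of
degree $m+1$. All of these data can be computed by linear algebra, trying successively
higher powers of the $s_a$ as denominators.

Suppose $\tilde e^{\,k}\kappa=0$. Then $\tilde e^{\,k}\kappa_{ab}=\pi_a-\pi_b$ for some
local sections $\pi_a$ of $\Sym^{k+1}\cE$. The sections $\tilde e^{\,k}\zeta_a-\pi_a$
glue to a polynomial $P$, and $D_jP=\tilde e^{\,k}g_j$.

Conversely, suppose $D_jP=\tilde e^{\,k}g_j$ for all $j$. Each $D_j$ raises $\deg_s$ by
one and lowers $\deg_z$ by one. So we may replace $P$ by its component with
$\deg_s=m(k+1)$ and $\deg_z=k+1$. Then $\pi_a=\tilde e^{\,k}\zeta_a-P$ is killed by
every $D_j$, and is thus a local section of $\Sym^{k+1}\cE$ by \eqref{eq:kernel}. Since
$\pi_a-\pi_b=\tilde e^{\,k}\kappa_{ab}$, we get $\tilde e^{\,k}\kappa=0$. \qed
\end{proof}

\section{Undecidability of Synthesis without Templates}
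\label{sec:undecidability}

We now combine the previous two sections. We treat conserved polynomials in
Section~\ref{sec:conserved}, decreasing polynomials in Section~\ref{sec:decreasing},
and intersections of subalgebras in Section~\ref{sec:intersection}.

\subsection{Conserved Polynomials for Linear Loops}
\label{sec:conserved}

\begin{theorem}[Separation by conserved polynomials]\label{thm:conserved}
The following problems are undecidable.
\begin{enumerate}
\item Given a shear system and a rational state $v$, is there $P\in\Inv$ with
$P(v)\neq P(0)$?
\item Given two invertible rational matrices $A,B$ and a rational vector $v$, is there
a polynomial $p$ with $p(Ax)=p(Bx)=p(x)$ and $p(v)\neq p(0)$?
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, apply Theorem~\ref{thm:elimination} to the loop of Lemma~\ref{lem:guarded}(2),
and put $v=\iota(v_0)$. For $P\in\Inv$, the part of degree zero in $z$ is the constant
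$P(0)$, so $(P\circ\iota)(0)=P(0)$. Restriction maps $\Inv$ onto $\ker\delta$. Hence some
$P\in\Inv$ has $P(v)\neq P(0)$ iff some $p\in\ker\delta$ has $p(v_0)\neq p(0)$. This
holds iff $H$ has a zero in $\N^d$.

For 2, take $J+1$ copies of the state space. Let $A$ be block diagonal with blocks
$A_0,\dots,A_J$, let $B$ permute the copies cyclically, and use the vector
$(v,0,\dots,0)$. If $P\in\Inv$ separates $v$ from $0$, then $\sum_jP(x_j)$ is a solution.
Conversely, a solution $p$ is conserved by all the block diagonal matrices
$B^{-j}AB^j$. Each of $A_0,\dots,A_J$ is the first block of one of them. Thus
$p(x,0,\dots,0)$ belongs to $\Inv$, and it separates $v$ from $0$. \qed
\end{proof}

Allowing real or complex coefficients changes nothing, because conservation is a
rational linear condition on the coefficients. For a fixed degree, both problems are
linear algebra. So no computable function of the input bounds the least degree of a
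solution.

A set $S$ of invariants is \textbf{separating} if any two points on which all members
of $S$ agree cannot be distinguished by any invariant.

\begin{corollary}[Separating sets]\label{cor:separating}
No algorithm computes a finite separating set of invariants for a given linear algebraic
group over $\Q$, even if the group is connected and solvable.
\end{corollary}
\begin{proof}
Evaluating a separating set for the group \eqref{eq:group} at $v$ and at $0$ would decide
the first problem of Theorem~\ref{thm:conserved}. \qed
\end{proof}

The basic step of a lexicographic termination argument is to find a polynomial that
never increases and that drops on a chosen transition.

\begin{corollary}[Non-increasing polynomials]\label{cor:noninc}
For linear transition formulas of the form
\[
F\ \defeq\ (X=v\land X'=0)\ \lor\bigvee_{C\in\{A,B,A^{-1},B^{-1}\}}X'=CX\ ,
\]
it is undecidable whether some $p\in\textit{Noninc}(F)$ has $p(v)>p(0)$. This holds both
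modulo $\LIRR$ and over the reals. Over the reals, it also holds if $p$ is required to
be a quasi-ranking function.
\end{corollary}
\begin{proof}
In either semantics, a non-increasing polynomial is conserved by $A$ and $B$, because
their inverses are also transitions. Conversely, suppose $p$ is conserved and
$p(v)\neq p(0)$. Then $(p-p(0))^2$ is non-increasing in both semantics, is larger at $v$
than at $0$, and is nonnegative over the reals. \qed
\end{proof}

The last claim of the corollary shows that the use of a weak theory in \cite{ZK24} is
essential for computing quasi-ranking functions, even on linear formulas. Our
construction also has a geometric reading.

\begin{corollary}[Stable base loci]\label{cor:base}
Given a smooth projective variety over $\Q$, a line bundle $\mathcal L$ on it, and a
rational point, it is undecidable whether some positive power of $\mathcal L$ has a
section that does not vanish at that point.
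\end{corollary}
\begin{proof}
Let $\cE$ be the bundle for the loop of Lemma~\ref{lem:guarded}(2). Take the variety
$\PP(\cE)$ of one-dimensional quotients of $\cE$, with $\mathcal L=\cO_{\PP(\cE)}(1)$.
Then $H^0(\mathcal L^k)=H^0(\Sym^k\cE)$. Evaluation at $\iota(v_0)$ is a nonzero
functional on the fibre of $\cE$ at $s^0$, so it defines a rational point of $\PP(\cE)$.
A section $P$ vanishes there iff $P(\iota(v_0))=0$. Now argue as in
Theorem~\ref{thm:conserved}(1). \qed
\end{proof}

\subsection{Decreasing Polynomials for Deterministic Loops}
\label{sec:decreasing}

To obtain a single deterministic update, we combine the $D_j$ with read-only
coefficients $t_j$. One further variable absorbs the unknown exponent $k$ of
Theorem~\ref{thm:elimination}(2), and another reduces the right-hand side to a single
variable.

\begin{theorem}[Polynomial telescoping]\label{thm:telescoping}
Given a triangular map $f(x)=x+h(x)$ and a variable $u$ that $f$ leaves unchanged, it is
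undecidable whether
\[
p\circ f=p-u
\]
has a solution $p\in\Q[X]$. This holds even if $h\circ f=h$ and $f$ has a rational fixed
point at which $u=0$. It is likewise undecidable whether $u$ lies in the image of the
locally nilpotent derivation $\sum_ih_i\partial_{x_i}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:elimination}(2) to the data of Lemma~\ref{lem:guarded}(1). Take
new variables $t_1,\dots,t_J,u,w,c$, and put $g=\sum_jt_jg_j(s)$. Let $f$ leave $s,t,u$
unchanged and perform the updates
\[
z:=z+M(s)t\ ,\qquad w:=w+\tilde e(s,z)-1\ ,\qquad c:=c+u-g(s,t)\ .
\]
This map is triangular in the order $s,t,u,z,w,c$. Its derivation is
\[
D=D'+(u-g)\,\partial_c\ ,\qquad\text{where}\quad
D'=\sum_jt_jD_j+(\tilde e-1)\,\partial_w\ .
\]
Since $D$ kills $s,t,u$ and $\tilde e$, it kills every increment $h_i$. Hence
$h\circ f=h$, and Lemma~\ref{lem:exp} applies. Since $\tilde e\circ\iota=e$ is a nonzero
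linear form, there is a rational state with $\tilde e=1$, $t=0$ and $u=0$. It is a fixed
point.

Regard $D'$ as a derivation of $\Q[s,t,z,w]$. We claim that the following are
equivalent.
\begin{enumerate}
\item[(a)] There are $k\geq0$ and $P\in\Q[s,z]$ with $D_jP=\tilde e^{\,k}g_j$ for all $j$.
\item[(b)] $g\in\im D'$.
\item[(c)] $u\in\im D$.
\end{enumerate}
This proves the theorem. Indeed, (a) holds iff $H$ has a zero in $\N^d$, and by
Lemma~\ref{lem:exp}, (c) holds iff $p\circ f=p-u$ is solvable.

\begin{description}
\item[(a)$\Rightarrow$(b).] We have $D'P=\tilde e^{\,k}g$, so
\[
D'\Bigl(P-wg\sum_{i<k}\tilde e^{\,i}\Bigr)=\tilde e^{\,k}g-(\tilde e^{\,k}-1)g=g\ .
\]
\item[(b)$\Rightarrow$(a).] Suppose $D'Q=g$, and let $Q_0\in\Q[s,z]$ be $Q$ at $t=0$,
$w=0$. Comparing the coefficients of the monomial $t_j$ at $w=0$ gives
$D_jQ_0\equiv g_j$ modulo $\tilde e-1$. Write $Q_0=\sum_{i\leq k+1}Q^{(i)}$, where
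$k\geq0$ and $Q^{(i)}$ is homogeneous of degree $i$ in $z$. Put
$P=\sum_i\tilde e^{\,k+1-i}Q^{(i)}$. Then $D_jP-\tilde e^{\,k}g_j$ is homogeneous in $z$
and divisible by $\tilde e-1$. A nonzero multiple of $\tilde e-1$ has different lowest
and highest degrees in $z$. So $D_jP=\tilde e^{\,k}g_j$.
\item[(b)$\Rightarrow$(c).] If $D'Q=g$, then $D(c+Q)=u$.
\item[(c)$\Rightarrow$(b).] Let $\pi$ be the substitution $u\mapsto g$, $c\mapsto0$.
Checking on each variable shows $\pi\circ D=D'\circ\pi$. Thus $Dp=u$ implies
$D'(\pi p)=g$. \qed
\end{description}
\end{proof}

Since $h\circ f=h$, any nonzero increment $h_i$ gives the \emph{rational} solution
$p=-ux_i/h_i$. The undecidable question is only whether the denominators can be avoided.

\begin{corollary}[Decreasing polynomials]\label{cor:decreasing}
For transition formulas $F$ of the form $u\geq1\land X'=f(X)$, with $f$ and $u$ as in
Theorem~\ref{thm:telescoping}, it is undecidable whether $\textit{Decreasing}(F)$ is
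empty modulo $\LIRR$.
\end{corollary}
\begin{proof}
A solution of $p\circ f=p-u$ is decreasing. Conversely, let $p$ be decreasing. By
Lemma~\ref{lem:lirr}, $p-p\circ f=1+\lambda+\mu(u-1)$ with $\lambda,\mu\geq0$.
Evaluating at the fixed point gives $\mu=1+\lambda>0$. Hence $p-p\circ f=\mu u$, and
$p/\mu$ is a solution. \qed
\end{proof}

So, of the two sets that \cite{ZK24} intersects, $\textit{Decreasing}(F)$ has no
computable representation that supports an emptiness test.

\subsection{Intersecting Subalgebras and Separating Variables}
\label{sec:intersection}

Call a polynomial \textbf{separated} if it has the form $p(X)-q(Y)$. Subalgebras are
given by finite lists of generators.

\begin{theorem}[Intersection of subalgebras]\label{thm:intersection}
The following problems are undecidable.
\begin{enumerate}
\item Given subalgebras $S_1,S_2$ of a polynomial ring and two rational points, does some
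element of $S_1\cap S_2$ separate the points?
\item Given a prime ideal of $\Q[X,Y]$ and a rational point, do all separated
polynomials in the ideal vanish at the point?
\item Given subalgebras $S_1,S_2$ of a finitely presented commutative algebra, which may
have nilpotents, is $S_1\cap S_2=\Q$? Is $S_1\cap S_2$ finitely generated?
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, take a shear system and a state $v$. In $\Q[s,z,t,\lambda]$, let
\[
S_1=\Q[s,\ \lambda^mz]\ ,\qquad S_2=\Q[\lambda s,\ z+M(s)t]\ .
\]
Suppose $P(s,\lambda^mz)=Q(\lambda s,z+M(s)t)$. Setting $\lambda=1$ and $t=0$ gives
$P=Q$. Setting only $\lambda=1$ gives $D_jP=0$ for all $j$, and setting only $t=0$ shows
that $P$ is balanced. Conversely, the identity holds whenever $P=Q\in\Inv$. Therefore
$S_1\cap S_2=\{P(s,\lambda^mz):P\in\Inv\}$. It separates the point $(s,z)=v$, $t=0$,
$\lambda=1$ from the origin iff $\Inv$ separates $v$ from $0$. Now apply
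Theorem~\ref{thm:conserved}(1).

For 2, map $X$ to the listed generators of $S_1$ and $Y$ to those of $S_2$. The kernel
is a prime ideal, computable by elimination. By the same calculation, its separated
elements are the polynomials $P(X)-P(Y)$ with $P\in\Inv$. Use the point $(v,0)$.

For 3, we use \eqref{eq:euler} directly. Take a variable $y_\nu$ for each $\nu$ with
$|\nu|\leq\deg H$, and let $S=\Q[x,y]/\langle y\rangle^2$. Its elements are uniquely of
the form $p=p_0+\sum_\nu y_\nu q_\nu$, with $p_0,q_\nu\in\Q[x]$. We define pairs of
homomorphisms $\phi,\psi:S\to\Q[x,h,\eta]/\langle h^2,\eta^2\rangle$. Unless stated
otherwise, they fix each $x_j$ and send each $y_\nu$ to $0$.

For each $(\nu,i)$ with $|\nu|<\deg H$, take the pair
\[
\phi:\ x_i\mapsto(1+h)x_i,\ \ y_\nu\mapsto\eta\ ,\qquad
\psi:\ y_\nu\mapsto\eta,\ \ y_{\nu+\varepsilon_i}\mapsto h\eta\ .
\]
Then
\[
\phi(p)-\psi(p)=h\,\theta_ip_0+h\eta\,(\theta_iq_\nu-q_{\nu+\varepsilon_i})\ .
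\]
Take one more pair, with $\phi(y_\nu)=H_\nu\eta$ and $\psi(y_\nu)=0$ for all $\nu$. All
pairs agree on $p$ iff $p_0$ is constant, $q_\nu=\theta^\nu q_0$ for all $\nu$, and
$H(\theta)q_0=0$.

Combine the pairs into two homomorphisms from $S$ to the product $T$ of their targets.
Let $S_1,S_2\subseteq S\times T$ be their graphs. By \eqref{eq:euler},
$S_1\cap S_2\cong\Q\oplus Z$, where $Z^2=0$ and $\dim Z$ is the number of zeros of $H$ in
$\N^d$. After adding an unused unknown to $H$, this number is either $0$ or infinite.
The intersection is $\Q$ in the first case, and it is not finitely generated in the
second. \qed
\end{proof}

Theorem~\ref{thm:conserved} and the first two parts of Theorem~\ref{thm:intersection}
ask for a polynomial with prescribed behavior at given points. We do not settle whether
one can decide the existence of \emph{some} nonconstant conserved polynomial of a linear
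loop, or of \emph{some} nonzero separated polynomial in an ideal. We also do not prove
Corollary~\ref{cor:decreasing} for entailment over the reals.

\section{Related Work}
\label{sec:related}

\paragraph*{Synthesis without degree bounds}
Zhu and Kincaid \cite{ZK24} compute all polynomial ranking and quasi-ranking functions of
zero-stable formulas modulo $\LIRR$. Corollaries~\ref{cor:noninc}
and~\ref{cor:decreasing} show that their algorithms cannot do without the boundedness
condition. Neumann, Ouaknine and Worrell \cite{NOW20} prove that terminating loops with
compact semi-algebraic guards and continuous semi-algebraic updates have polynomial
ranking functions. For unguarded affine programs, strongest algebraic invariants are
computable \cite{HOPW23}, building on an algorithm for Zariski closures of matrix groups
\cite{DJK05}. Those invariants need to hold only on the reachable states, whereas a
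conserved polynomial satisfies an identity on the whole state space. Equality guards are
known to make invariant problems undecidable \cite{MS04,HOPW23}.
Theorem~\ref{thm:conserved} needs no guards.

\paragraph*{Computational invariant theory}
Generators of invariant rings are computable for reductive groups \cite{Der99,Kem03}.
For additive and unipotent groups there are procedures that terminate when the invariant
ring is finitely generated \cite{vdE93,DK08}. Finite separating sets exist for every
group, by a Noetherianity argument \cite{DK15}. Corollary~\ref{cor:separating} shows that
this argument cannot be made effective. We know of no earlier undecidability result for
separation by invariants of a linear group. Actions by shears and scalings go back to
Nagata \cite{Nag59}, and Mukai \cite{Muk01} and Totaro \cite{Tot08} study their invariants
as rings of sections. Controlling sections on a variety through a subscheme off which the
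bundle is positive is familiar from work of Zariski \cite{Zar62} and Keel \cite{Keel99}.
The extension in Lemma~\ref{lem:lifting} is a variant of Serre's construction of bundles.
Our contribution is to use these tools to realize an arbitrary guarded loop, in all
degrees and on both $H^0$ and $H^1$.

\paragraph*{Functional equations and elimination}
The use of Euler operators to encode Diophantine equations appears in Denef and Lipshitz
\cite{DL84}. Abramov and Petkov\v sek \cite{AP12} prove that polynomial solvability is
undecidable for linear partial differential and difference equations with polynomial
coefficients. Those equations have high order or several shifts.
Theorem~\ref{thm:telescoping} concerns one first-order equation with one shift, the shape
for which Karr \cite{Karr81} gave a decision procedure over $\Pi\Sigma$-\emph{fields}.
Separated polynomials can be computed for bivariate ideals \cite{BKP20}, and for principal
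and zero-dimensional ideals in any number of variables \cite{BK24}.
Theorem~\ref{thm:intersection} limits what an extension to arbitrary ideals can deliver.
Boege, Hofer and Kahle \cite{BHK26} recently proved that a different search problem in
ideals, the existence of a trinomial, is undecidable. They too impose Diophantine
conditions on exponents.

\end{document}
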